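# Instrumental Sets That Cannot Fail: A Complete Graphical Criterion for Latent Variable Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers who draw an arrow in a path diagram usually believe that the effect exists. They rarely have grounds to believe that several effects do not cancel. Graphical criteria for instrumental variables need this second belief, because they guarantee the rank condition only for generic parameter values. This includes the criteria applied to structural equation models (SEMs) after a latent-to-observed (L2O) transformation. Here, we determine when the first belief is enough. We give a graphical procedure that decides whether a submatrix of the covariance matrix has full column rank at *every* parameter value for which specified arrows are nonzero, and that lists exactly the coefficients at risk otherwise. It allows latent variables, correlated errors and feedback loops, and takes time $O(n(n+m))$ for $n$ variables and $m$ arrows. For recursive models, it also decides in polynomial time whether the trek separation bound is attained at every parameter value. In contrast, we prove that the full rank problem becomes coNP-complete when the signs of the arrows are prescribed.

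## 1 INTRODUCTION

Constructs such as ability or depression are studied through imperfect indicators, and latent variable SEMs make this explicit. The model-implied instrumental variable (MIIV) approach estimates such models one equation at a time (Bollen, 1996). Its L2O transformation replaces latent variables by their scaling indicators, and the model then supplies instruments for the resulting regression. Ankan et al. (2023) gave a graphical form of this transformation. They proved that the algebraic conditions on MIIVs are equivalent to the instrumental set criterion of Brito and Pearl (2002).

This equivalence (their Theorem 3) rests on trek separation and must therefore be read generically. One of their own examples shows the difference. The schooling model described in the caption of their Figure 6b has latent ability $l$, IQ $y_1$, schooling $y_2$, a knowledge test $y_3$ and income $y_4$:

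$$
\begin{aligned}
y_1&=\lambda_1 l+\epsilon_1, & y_2&=\lambda_2 l+\gamma y_1+\epsilon_2,\\
y_3&=l+\epsilon_3, & y_4&=\lambda_4 l+\beta y_2+\delta y_3+\epsilon_4 .
\end{aligned}\tag{1}
$$

The transformed income equation has regressors $y_3,y_2$ and the instrumental set $\{y_1,y_2\}$. Now set all coefficients, all error variances and the variance of $l$ to 1. The covariance matrix between instruments and regressors becomes $\left(\begin{smallmatrix}1&3\\2&6\end{smallmatrix}\right)$, which is singular. No other use of the covariances recovers $\beta$ either: for small $t$, the values $(\lambda_4,\beta,\delta)=(1-4t,1+t,1+t)$ give the same observed covariance matrix once the variance of $\epsilon_4$ is adjusted. Without the arrow $y_1\to y_2$, however, the same instruments work for all nonzero coefficients. The instrumental set criterion does not distinguish these two diagrams. We therefore ask: *which instrumental sets cannot fail as long as the arrows in the diagram are really there?*

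The question matters even though the exceptions have measure zero. Instruments are weak near an exception, and such neighbourhoods can be large (Uhler et al., 2013). Nevertheless, graphical identification criteria are almost always generic, including recent ones for latent variables (Sturma and Drton, 2025; Hochsprung et al., 2026). The main exception is the characterization of global identifiability by Drton et al. (2011). It concerns fully observed models and lets every coefficient be zero, so even the basic instrumental variable model fails it. Draisma et al. (2013) expand covariance minors in terms of trek systems, and Drton et al. (2024) study when the minor of a single conditional independence statement is a monomial. Being a monomial is sufficient for a minor never to vanish, but it is not necessary.

The closest results come from control theory and combinatorial matrix theory. For a matrix whose entries vary independently, full rank at all admissible values is decided by *zero forcing* (AIM Work Group, 2008; Jia et al., 2021). Van Waarde et al. (2020) solve the corresponding problem for the transfer matrices of a network, which are the analogue of total effects. These results do not cover covariances. There, each path coefficient enters twice, and positive definiteness rules out some cancellations that the zero pattern would allow.

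We make the following contributions:

- We introduce three rules for pruning a path diagram, one of which expresses positive definiteness as a connectivity condition (Section 3).
- We prove that these rules are complete. They decide, coefficient by coefficient, whether a set of MIIVs or conditional instruments can fail (Section 4).
- We characterize when trek separation gives the exact rank at every parameter value, and show that sign constraints make the full rank problem coNP-complete (Section 5).
- We give examples, including one in which a single regressor needs arbitrarily many instruments to exclude failure (Section 6).

## 2 BACKGROUND

This section fixes our notation and defines the property that we want to decide.

### 2.1 Basic Terminology

A *mixed graph* $\mathcal G$ has a set $V$ of $n$ nodes and $m$ arrows, each directed ($v\to w$) or bi-directed ($v\leftrightarrow w$), with $v\ne w$. We write $Pa(v)$, $Ch(v)$ and $Sp(v)$ for the parents, children and spouses of $v$. The graph is *recursive* if it has no directed cycle. A path may consist of a single node. It lies *within* a set if all its nodes belong to that set.

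**Required and Optional Arrows:** Each arrow is marked as *required* (its parameter is nonzero) or *optional* (its parameter may be zero). The path diagrams of Ankan et al. (2023) have only required arrows. The graphs of Drton et al. (2011) have only optional ones.

**Treks and t-separation:** A *trek* from $i$ to $x$ is a pair of directed paths, the left side ending in $i$ and the right side in $x$, that start at the same node or at two spouses. The sides may overlap. A pair of sets $(L,R)$ *t-separates* $I$ from $X$ if every trek from $I$ to $X$ meets $L$ on its left side or $R$ on its right side. Its *size* is $|L|+|R|$.

### 2.2 Structural Equation Models

An SEM on $\mathcal G$ has one equation $v=\sum_{p\in Pa(v)}\beta_{pv}\,p+\epsilon_v$ for each variable, latent or observed. We put $\mathbf B[v,p]=\beta_{pv}$ and write $\boldsymbol\Phi=(\phi_{vw})$ for the error covariance matrix. A real pair $(\mathbf B,\boldsymbol\Phi)$ is *admissible* if:

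1. absent arrows have parameter zero, and required arrows have nonzero parameters;
2. $\boldsymbol\Phi$ is positive definite;
3. all principal minors of $\mathrm{Id}-\mathbf B$ are nonzero.

The last condition is automatic in recursive models. In general, it says that the equations have a unique solution, also after any intervention. The total effects and the implied covariances are
$$\mathbf T=(\mathrm{Id}-\mathbf B)^{-1},\qquad \boldsymbol\Sigma=\mathbf T\boldsymbol\Phi\mathbf T^\top .$$

**Theorem 1** (Trek separation; Sullivant et al., 2010; see Drton, 2018, Section 11, for this form). *Let $\mathcal G$ be recursive and $I,X\subseteq V$. Then $\mathrm{rk}\,\boldsymbol\Sigma[I,X]$ is at most the minimum size of a t-separator of $I$ from $X$, with equality for generic parameters.*

### 2.3 Safe Instruments

A full or partial L2O transformation turns a model equation into the form $y=b\cdot X+e$. Here $y$ and $X$ are observed, $e$ is a composite error, and the entries of $b$ are path coefficients or combinations of them. A *MIIV* is an observed variable that is uncorrelated with $e$ at all parameter values. A set $I$ of MIIVs, which may overlap $X$, gives the moment equations

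$$\boldsymbol\Sigma[I,y]=\boldsymbol\Sigma[I,X]\,b.\tag{2}$$

These determine $b_x$ exactly when every vector in the kernel of $\boldsymbol\Sigma[I,X]$ vanishes at $x$.

**Definition 1** (Safety). Let $I,X\subseteq V$. A node $x\in X$ is *at risk* if, for some admissible parameters, there is a vector $c$ with $\boldsymbol\Sigma[I,X]c=0$ and $c_x\neq0$. The set $I$ is *safe* for $X$ if no node is at risk. Equivalently, $\mathrm{rk}\,\boldsymbol\Sigma[I,X]=|X|$ for all admissible parameters.

## 3 PRUNING A PATH DIAGRAM

The rank condition fails when some combination of the regressors is uncorrelated with all instruments. In this section, we describe such a combination by local equations and derive rules that force parts of it to be zero.

### 3.1 Local Equations

For $c\in\mathbb R^V$, consider the random variable $\xi=\sum_v c_v v$. Put $u=\mathbf T^\top c$ and $g=\boldsymbol\Sigma c$. Thus $u_v$ is the weight of the error $\epsilon_v$ in $\xi$, and $g_v=\mathrm{Cov}(v,\xi)$. These vectors are the unique solutions of $(\mathrm{Id}-\mathbf B)^\top u=c$ and $(\mathrm{Id}-\mathbf B)g=\boldsymbol\Phi u$. That is, at every node $v$,

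$$u_v=c_v+\sum_{w\in Ch(v)}\beta_{vw}u_w,\tag{3}$$

$$g_v=\sum_{p\in Pa(v)}\beta_{pv}g_p+\phi_{vv}u_v+\sum_{w\in Sp(v)}\phi_{vw}u_w.\tag{4}$$

A *state* is a triple $(C,U,W)$ of subsets of $V$. It records which entries of $c$, $u$ and $g$ may still be nonzero. We call the unknowns $c_v$ ($v\in C$), $u_v$ ($v\in U$) and $g_v$ ($v\in W$) *live*. An arrow $v\to w$ is *live* if $v\in W$ and $w\in U$. An arrow $v\leftrightarrow w$ is *live* if $v,w\in U$.

### 3.2 The Pruning Rules

**Definition 2** (Pruning). The following rules remove nodes from a state.

1. **Forcing.** Suppose that equation (3) or (4) at some node contains exactly one live unknown, and that its coefficient is not the parameter of an optional arrow. Remove this unknown.
2. **Connectivity.** Remove from $U$ any node that is not joined to $C\cap W$ by a path of live arrows, ignoring their directions.
3. **Reachability.** Remove from $U$ any node that has no directed path within $U$ to a node of $C$. Remove from $W$ any node that cannot be reached by a directed path within $W$ from the set $W_0=\{v\in W: v\in U\text{ or }Sp(v)\cap U\ne\emptyset\}$.

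A state is *stable* if no rule removes anything. The *core* $(C^*,U^*,W^*)$ of $(I,X)$ is obtained by starting from $(X,\,V,\,V\setminus I)$ and applying the rules until the state is stable.

Rule 1 is zero forcing applied to (3) and (4). Rule 3 corresponds to the use of reachability by van Waarde et al. (2020). It can be omitted in recursive models: once Rule 1 is exhausted, each node of $U\setminus C$ has a child in $U$, and each node of $W\setminus W_0$ has a parent in $W$. Rule 2 is specific to covariances. It reflects that the variance of $\xi$ equals $\sum_v c_vg_v$, and that this identity splits over the components formed by the live arrows.

**Lemma 1** (Soundness). *Fix admissible parameters and a vector $c$. If the supports of $c,u,g$ are contained in $C,U,W$, respectively, then this remains true after applying any rule.*

All proofs are given in the Appendix.

## 4 THE PRUNING RULES ARE COMPLETE

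Equations (3) and (4) share their coefficients and are subject to a positive definiteness constraint, so one might expect many more ways to deduce that an unknown is zero. Our main result is that there are none.

**Theorem 2** (Completeness). *Let $\mathcal G$ be a mixed graph. A state $(C,U,W)$ is stable if and only if there are admissible parameters and a vector $c$ such that $c$, $\mathbf T^\top c$ and $\boldsymbol\Sigma c$ have supports exactly $C$, $U$ and $W$.*

The proof treats the product $g_v\beta_{vw}u_w$ as a flow along the arrow $v\to w$. This turns (3) and (4) into conservation laws in which the errors are sources and the nodes of $C\cap W$ are sinks. Rule 2 ensures that every source is connected to a sink, and the parameters can then be read off a suitable flow.

**Theorem 3** (Safety criterion). *For any mixed graph and any $I,X\subseteq V$, the core does not depend on the order in which the rules are applied, and it can be computed in time $O(n(n+m))$. The nodes at risk are exactly those of $C^*$, and a single parameter value witnesses this for all of them. In particular, $I$ is safe for $X$ if and only if $C^*=\emptyset$.*

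Fixing the loadings of the scaling indicators does not affect this conclusion.

**Corollary 1** (MIIVs). *Suppose that every latent variable has an observed scaling indicator with loading fixed to 1, and mark these arrows as required. Let $y=b\cdot X+e$ be an L2O-transformed equation and let $x\in X$.*

1. *A set $I$ of MIIVs determines $b_x$ through (2) at every parameter value if and only if $x\notin C^*$ for the core of $(I,X)$.*
2. *Some set of MIIVs has this property if and only if the set of all MIIVs has it.*
3. *Let $Z$ be an observed set disjoint from $I\cup X$, and suppose instead that $I$ and $e$ always have zero partial covariance given $Z$. Then statement 1 holds with partial covariances in (2) and with the core of $(I\cup Z,X\cup Z)$.*

The pruning must be run on the *original* diagram. The graphically transformed diagram has tied coefficients, such as $\beta$ on a scaling indicator and $-\beta$ on its error, so its parameters do not vary freely.

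By continuity, safety also has a quantitative meaning. If $I$ is safe for $X$, then the smallest singular value of $\boldsymbol\Sigma[I,X]$ is bounded away from zero on every compact set of admissible parameters. Otherwise, the instruments are arbitrarily weak on open sets of parameters on which all required arrows stay bounded away from zero.

## 5 EXACT RANK CONSTRAINTS AND SIGNED ARROWS

Model tests based on tetrads and larger minors use submatrices that have neither full row rank nor full column rank. We now decide when Theorem 1 gives the rank of such a submatrix without exception. For $L\subseteq V$, let $\mathcal G+L$ be obtained by adding, for each $l\in L$, a new node $\hat l$ and a required arrow $\hat l\to l$. Let $\hat L$ be the set of new nodes.

**Theorem 4** (Trek separation without genericity). *Let $\mathcal G$ be recursive, and let $(L,R)$ be any t-separator of $I$ from $X$ of minimum size. The following are equivalent:*

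1. *$\mathrm{rk}\,\boldsymbol\Sigma[I,X]=|L|+|R|$ for all admissible parameters.*
2. *$I$ is safe for $\hat L\cup R$ in $\mathcal G+L$, and $X$ is safe for $L\cup\hat R$ in $\mathcal G+R$.*

*Hence one minimum cut computation and two prunings decide whether $\boldsymbol\Sigma[I,X]$ has constant rank.*

Substantive theory often predicts the signs of effects, and signs can exclude further cancellations. For matrices with independently varying entries of given signs, deciding full column rank is coNP-complete (Klee et al., 1984), but the square case is solvable in polynomial time (Robertson et al., 1999; McCuaig, 2004). For covariances, even the square case is hard.

**Theorem 5** (Signed arrows). *Given a DAG with a sign on each arrow, and sets $I$ and $X$, it is coNP-complete to decide whether $\mathrm{rk}\,\boldsymbol\Sigma[I,X]=|X|$ for all admissible parameters with these signs. This remains true if $|X|=1$, and it remains true if $|I|=|X|$.*

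## 6 EXAMPLES

We first return to the schooling model. We then show an equation whose safety depends on Rule 2, and finally one in which no instrument can be dropped. All arrows are required.

### 6.1 Detecting a Possible Cancellation

In model (1), we have $I=\{y_1,y_2\}$ and $X=\{y_2,y_3\}$. Equation (3) at $y_4$ removes $y_4$ from $U$, which leaves
$$C=\{y_2,y_3\},\qquad U=\{l,y_1,y_2,y_3\},\qquad W=\{l,y_3,y_4\}.$$
No equation now has exactly one live unknown. The live arrows out of $l$ join all of $U$ to $y_3\in C\cap W$. The state is therefore stable, and both coefficients are at risk.

Without the arrow $y_1\to y_2$, pruning continues. Equation (3) at $y_1$ removes $y_1$ from $U$, and then (4) at $y_1$ removes $l$ from $W$. Next, (4) at $l$ and at $y_2$ removes these two nodes from $U$. Finally, (3) at $l$ removes $y_3$ from $U$, and (3) at $y_2$ and $y_3$ empties $C$. Both conclusions agree with the determinant, which up to sign is
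$$\mathrm{Var}(l)\,\bigl(\lambda_1\mathrm{Var}(\epsilon_2)-\gamma\lambda_2\mathrm{Var}(\epsilon_1)\bigr).$$

### 6.2 Using Positive Definiteness

Let $l_1\leftrightarrow l_2$ be latent. Let $y_1,y_2$ measure $l_1$, let $y_4,y_5$ measure $l_2$, and let $y_3$ measure both. With scaling indicators $y_2$ and $y_4$, the equation for $y_3$ has $X=\{y_2,y_4\}$ and $I=\{y_1,y_5\}$. Rule 1 stops at
$$C=W=\{y_2,y_4\},\qquad U=\{l_1,l_2,y_2,y_4\}.$$
The only live arrow is $l_1\leftrightarrow l_2$, so Rule 2 removes both latents from $U$. Rule 1 then empties $C$, and the instruments are safe. Here two trek systems contribute to the determinant with opposite signs, but they can never cancel.

### 6.3 Needing Every Instrument

Let a latent variable $l$ have a scaling indicator $s$, an outcome $y$ and a latent child $a$. For $k\ge2$, let $z_1,\dots,z_{k-1}$ each have parents $l$ and $a$, and let $z_k$ have parents $l,z_1,\dots,z_{k-1}$. Each $z_i$ alone is generically an instrument for the regression of $y$ on $s$.

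Together, they are safe. Equation (3) reduces $U$ to $\{l,s\}$, and (4) at $z_k$ then removes $l$ from $W$. After this, Rule 1 removes $u_l$, $u_s$ and $c_s$ in turn.

No proper subset is safe. The covariances $\mathrm{Cov}(z_i,l)$ with $i<k$ can be made zero or nonzero independently. If $z_k$ is omitted, make them all zero. If some $z_j$ with $j<k$ is omitted, leave only its covariance nonzero and use it to cancel $\mathrm{Cov}(z_k,l)$. Thus instruments that are generically redundant can be necessary to exclude failure.

## 7 DISCUSSION

We have characterized the instrumental sets whose rank condition follows from the presence of arrows alone. For these sets, the graphical criterion of Ankan et al. (2023) implies the algebraic one at every parameter value. For all others, the core names the coefficients that can be lost. Marking arrows as optional shows which substantive assumptions a guarantee depends on. Section 6.3 also suggests repeating the check whenever only a subset of the available MIIVs is used.

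The criterion concerns the moment equations of a given instrumental set. A coefficient at risk may be unidentifiable altogether at the exceptional point, as in model (1), but in other models different moments may recover it. Under equality constraints or further fixed values, the criterion remains sufficient but need not be necessary. We also leave open how to search efficiently for a conditioning set that makes instruments both valid and safe.

## A Proofs

### A.1 Proof of Lemma 1

*Rule 1.* The equation says that a nonzero multiple of the live unknown is zero.

*Rule 2.* We use a summation in the style of Tellegen (1952). Multiplying (3) by $g_v$ and (4) by $u_v$ gives two expressions for $u_vg_v$:
$$c_vg_v+\sum_{w\in Ch(v)}g_v\beta_{vw}u_w=\sum_{p\in Pa(v)}g_p\beta_{pv}u_v+\sum_{w\in V}u_v\phi_{vw}u_w .$$
Let $K$ be a connected component of the graph on $V$ formed by the live arrows, and sum over $v\in K$. Terms of arrows that are not live vanish. A live arrow has both ends or neither end in $K$, so the terms of directed arrows cancel. This leaves
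$$\sum_{v\in K}c_vg_v=u_K^\top\,\boldsymbol\Phi[K,K]\,u_K .$$
If $K$ does not meet $C\cap W$, the left side is zero. Positive definiteness then gives $u_K=0$.

*Rule 3.* Let $J$ be the set of nodes of $U$ with no directed path within $U$ to $C$. A node of $J$ is not in $C$, and its children in $U$ belong to $J$. Hence (3) gives $u_J=\mathbf B[J,J]^\top u_J$. The principal minors of $\mathrm{Id}-\mathbf B$ are nonzero, so $u_J=0$.

Likewise, let $J$ be the set of nodes of $W$ that cannot be reached within $W$ from $W_0$. For $v\in J$ we have $(\boldsymbol\Phi u)_v=0$, and the parents of $v$ in $W$ belong to $J$. Hence (4) gives $g_J=\mathbf B[J,J]g_J$, and $g_J=0$. ∎

### A.2 Proof of Theorem 2

$\Leftarrow$: If $C,U,W$ are the exact supports, then by Lemma 1 no rule can remove anything.

$\Rightarrow$: Let $(C,U,W)$ be stable. We construct the parameters in five steps.

**Step 1: A linear system.** Fix $u_v=1$ on $U$ and $u_v=0$ elsewhere. Fix $g_v=1$ on $W\setminus U$ and $g_v=0$ outside $W$. Introduce the following real variables:

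- $g_v$ for $v\in U\cap W$;
- $k_v$ for $v\in C$, with the convention $k_v=0$ outside $C$;
- $f_{vw}$ for every arrow $v\to w$;
- $\phi_{vw}=\phi_{wv}$ for every bi-directed arrow that is not live.

Put $d_v=g_v$ for $v\in W$ and $d_v=1$ otherwise. We will eventually set
$$\beta_{vw}=f_{vw}/d_v,\qquad c_v=k_v/d_v.\tag{5}$$
If all $d_v$ are nonzero, then (3) at all nodes and (4) at the nodes outside $U$ become
$$d_vu_v=k_v+\sum_{w\in Ch(v)\cap U}f_{vw}\qquad(v\in V),\tag{6}$$
$$g_v=\sum_{p\in Pa(v)\cap W}f_{pv}+\sum_{w\in Sp(v)\cap U}\phi_{vw}\qquad(v\notin U).\tag{7}$$

These equations are linear, and *each variable occurs in at most one of them*. Indeed, $f_{vw}$ can occur only in (6) at $v$ if $w\in U$, and only in (7) at $w$ if $w\notin U$. The variables $g_v$ and $k_v$ occur only in (6) at $v$. A variable $\phi_{vw}$ occurs only if exactly one of its ends is in $U$, and then only in (7) at the other end.

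The terms of each equation correspond one-to-one to the live unknowns of the equation (3) or (4) it came from. Each term is a variable or the constant 1, and at most one term is constant. Since Rule 1 does not apply, each equation has no terms, or a single term that is the variable of an optional arrow, or at least two terms.

Consequently, the solutions of (6) and (7) form a nonempty affine space $\mathcal S$. Moreover, none of the variables $g_v$ or $k_v$, and no variable of a required arrow, vanishes identically on $\mathcal S$.

**Step 2: A flow.** For $v\in U$, define
$$s_v=g_v-\sum_{p\in Pa(v)\cap W}f_{pv}.$$
The remaining equations, namely (4) at the nodes of $U$, say that $\boldsymbol\Phi[U,U]\mathbf 1=s$. Let $\mathcal H$ be the graph on $U$ formed by the live bi-directed arrows. We claim that some point of $\mathcal S$ satisfies
$$\sum_{v\in K}s_v>0\quad\text{for every connected component $K$ of }\mathcal H.\tag{8}$$

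Build a network with a node $v^-$ for each $v\in U$, a node $v^+$ for each $v\in W$, and a sink. Its arcs are as follows.

| Arc | Present when | Name of its flow |
|---|---|---|
| $v^-\to v^+$ | $v\in U\cap W$ | $g_v$ |
| $v^+\to w^-$ | $v\to w$ is live | $f_{vw}$ |
| $v^+\to$ sink | $v\in C\cap W$ | $k_v$ |
| $v^-\to w^-$ (one orientation) | $v\leftrightarrow w$ is live | none |

Every live arrow joins copies of its ends, and the two copies of a node are adjacent whenever both exist. Since Rule 2 does not apply, every $v^-$ is therefore connected to the sink if directions are ignored. Send one unit from each $v^-$ to the sink along such a path, counting flow against an arc as negative, and add up these flows.

Conservation at $v^+$ is precisely (6) at $v\in W$. The variables in the table occur in no other equation of (6) and (7), so their values extend to a point of $\mathcal S$. At $v^-$, the net outflow is 1. It equals $s_v$ plus the net outflow on the unnamed arcs. The latter contributions cancel when we sum over a component $K$ of $\mathcal H$. Thus $\sum_{v\in K}s_v=|K|$, which proves the claim.

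**Step 3: Principal minors.** This step is needed only if $\mathcal G$ has directed cycles. Let $\mathbf D=\mathrm{diag}(d)$ and $\mathbf F[w,v]=f_{vw}$, so that $\mathrm{Id}-\mathbf B=(\mathbf D-\mathbf F)\mathbf D^{-1}$. We show that no principal minor of $\mathbf D-\mathbf F$ vanishes identically on $\mathcal S$.

Since Rule 3 does not apply, we can make the following choices. Set $g_v=1$ on $U\cap W$, so that $\mathbf D=\mathrm{Id}$.

- For $v\in U\cap C$, set $k_v=1$.
- For $v\in U\setminus C$, set $f=1$ on the first arrow of a shortest directed path within $U$ from $v$ to $C$.
- For $v\in W_0\setminus U$, set $\phi_{vw}=1$ for one spouse $w\in U$.
- For $v\in W\setminus W_0$, set $f=1$ on the last arrow of a shortest directed path within $W$ from $W_0$ to $v$.

Set all other variables to zero. This is a point of $\mathcal S$.

The chosen directed arrows form no cycle. None of them enters $U$ from outside, those inside $U$ decrease the distance to $C$, and those with a head outside $U$ increase the distance from $W_0$. Hence all principal minors of $\mathbf D-\mathbf F$ equal 1 at this point.

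**Step 4: Path coefficients.** Condition (8) defines a nonempty open subset of the affine space $\mathcal S$. Such a set is not covered by the zero sets of finitely many polynomials, none of which vanishes identically on $\mathcal S$. By Steps 1 and 3, we can therefore choose a point satisfying (8) at which the variables $g_v$ and $k_v$, the variables of required arrows, and all principal minors of $\mathbf D-\mathbf F$ are nonzero. Define $\mathbf B$ and $c$ by (5).

**Step 5: Error covariances.** We use a graph Laplacian, as in Lemma 5 of Drton et al. (2011). Let $\boldsymbol\Delta$ be the Laplacian of $\mathcal H$, and put
$$\boldsymbol\Phi[U,U]=\mathrm{diag}(s)+t\boldsymbol\Delta,\qquad t>0 .$$
Then $\boldsymbol\Phi[U,U]\mathbf 1=s$. The off-diagonal entries are $-t$ on the arrows of $\mathcal H$ and zero elsewhere.

This matrix is positive definite for large $t$. Otherwise, there would be unit vectors $z_t$ with $z_t^\top\mathrm{diag}(s)z_t+t\,z_t^\top\boldsymbol\Delta z_t\le0$ for arbitrarily large $t$. Since $\boldsymbol\Delta$ is positive semidefinite, a limit point $z$ would satisfy $z^\top\boldsymbol\Delta z=0$ and $z^\top\mathrm{diag}(s)z\le0$. The first relation makes $z$ constant on each component of $\mathcal H$, and the second then contradicts (8).

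All other off-diagonal entries of $\boldsymbol\Phi$ were fixed in Step 4. The variances $\phi_{vv}$ with $v\notin U$ are multiplied by zero in (4). We choose them so large that the Schur complement of $\boldsymbol\Phi[U,U]$ is positive definite.

The pair $(\mathbf B,\boldsymbol\Phi)$ is now admissible, and (3) and (4) hold at every node. Hence $u=\mathbf T^\top c$ and $g=\boldsymbol\Sigma c$. By construction, the supports of $c,u,g$ are $C,U,W$. ∎

### A.3 Proof of Theorem 3

Call admissible parameters together with a vector $c\in\mathbb R^V$ a *witness* if $c$ is supported in $X$ and $(\boldsymbol\Sigma c)_I=0$. Equivalently, the supports of $c,u,g$ are contained in the initial state $(X,V,V\setminus I)$.

Consider any stable state reached by pruning. By Lemma 1, it contains the supports of every witness. By Theorem 2, it equals the supports of some witness. It is therefore the unique largest triple of supports of a witness, whatever the order of the rules. The statements about nodes at risk follow.

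There are at most $3n$ removals. A next removal, if there is one, can be found in time $O(n+m)$ by scanning the equations and performing three graph searches. ∎

### A.4 Proof of Corollary 1

We use the rescaling in Lemma 1 of Ankan et al. (2023). Given admissible parameters, multiply each latent variable by the nonzero loading of its scaling indicator. This replaces $(\mathbf B,\boldsymbol\Phi)$ by $(\mathbf A\mathbf B\mathbf A^{-1},\mathbf A\boldsymbol\Phi\mathbf A)$, where $\mathbf A$ is an invertible diagonal matrix with ones at the observed variables. The new pair is admissible, has scaling loadings 1, and implies the same observed covariances. Fixing these loadings therefore does not change the set of possible observed covariance matrices, and statement 1 follows from Theorem 3.

Statement 2 holds because adding rows to a matrix can only shrink its kernel.

For statement 3, the partial covariance matrix of $I$ and $X$ is the Schur complement of the invertible block $\boldsymbol\Sigma[Z,Z]$ in $\boldsymbol\Sigma[I\cup Z,X\cup Z]$. Its kernel is the projection onto $X$ of the kernel of the larger matrix. ∎

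### A.5 Proof of Theorem 4

As in Sullivant et al. (2010), we represent treks as paths in a doubled graph. Take a left copy $v'$ and a right copy $v''$ of each node. For each $v\to w$, add arcs $w'\to v'$ and $v''\to w''$ of weight $\beta_{vw}$. For $v=w$ or $v\leftrightarrow w$, add an arc $v'\to w''$ of weight $\phi_{vw}$. This graph is acyclic. Its matrix $\mathbf P$ of path sums satisfies
$$\mathbf P[v',w']=\mathbf T[v,w],\qquad \mathbf P[v',w'']=\boldsymbol\Sigma[v,w],\qquad \mathbf P[v'',w'']=\mathbf T[w,v].$$

The set $S=L'\cup R''$ meets every directed path from $I'$ to $X''$. For $i\in I$ and $a\in S$, let $\mathbf Q[i,a]$ be the total weight of the paths from $i'$ to $a$ that meet $S$ only in their last node. Splitting paths at their first node in $S$ gives
$$\boldsymbol\Sigma[I,X]=\mathbf Q\,\mathbf P[S,X''],\qquad \mathbf P[I',S]=\mathbf Q\,\mathbf P[S,S].$$
In a topological order, $\mathbf P[S,S]$ is triangular with unit diagonal. Therefore
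$$\boldsymbol\Sigma[I,X]=\mathbf P[I',S]\;\mathbf P[S,S]^{-1}\;\mathbf P[S,X''].$$
This product has rank $|S|$ if and only if both
$$\mathbf P[I',S]=\bigl(\mathbf T[I,L]\ \ \boldsymbol\Sigma[I,R]\bigr)\quad\text{and}\quad \mathbf P[S,X'']^\top=\bigl(\boldsymbol\Sigma[X,L]\ \ \mathbf T[X,R]\bigr)\tag{9}$$
have full column rank.

Admissible parameters of $\mathcal G+L$ consist of admissible parameters of $\mathcal G$, together with a coefficient $\alpha_l\ne0$ and a variance $\psi_l>0$ for each new node. The implied covariances satisfy
$$\hat{\boldsymbol\Sigma}[I,\hat l]=\alpha_l\psi_l\,\mathbf T[I,l],\qquad \hat{\boldsymbol\Sigma}[I,R]=\boldsymbol\Sigma[I,R]+\sum_{l\in L}\alpha_l^2\psi_l\,\mathbf T[I,l]\,\mathbf T[R,l]^\top .$$
Thus $\hat{\boldsymbol\Sigma}[I,\hat L\cup R]$ arises from the first matrix in (9) by invertible column operations. That matrix always has full column rank exactly when $I$ is safe for $\hat L\cup R$ in $\mathcal G+L$. The argument for the second matrix is symmetric, which proves the equivalence.

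Finally, a minimum t-separator is a minimum vertex cut of the doubled graph. By Theorem 1, its size is attained as a rank at generic parameters. The rank is therefore constant exactly when statement 1 holds. ∎

### A.6 Proof of Theorem 5

**Membership.** Suppose that the rank condition fails, with a kernel vector $c\neq0$. Multiplying a variable $v$ by $a_v>0$ preserves all signs, divides $c_v$ and $u_v$ by $a_v$, and multiplies $g_v$ by $a_v$. We may therefore assume that $u\in\{0,\pm1\}^V$.

The certificate consists of $u$, the sign vector $\sigma$ of $g$, and the sign vector of $c$. The verifier checks that $\sigma_I=0$ and that the sign vector of $c$ is nonzero and supported in $X$. It then tests whether the system
$$d_vu_v=k_v+\sum_{w\in Ch(v)}f_{vw}u_w,\qquad \sigma_vd_v=\sum_{p\in Pa(v)}\sigma_pf_{pv}+\phi_{vv}u_v\qquad(v\in V)$$
has a solution in which $d_v>0$, $\phi_{vv}>0$, each $f_{vw}$ has the sign of its arrow, and $k$ has the sign vector of $c$. This is a homogeneous linear feasibility problem and can be solved in polynomial time.

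A failure gives a solution by taking $d_v=|g_v|$ (or $d_v=1$ if $g_v=0$) and defining $f$ and $k$ through (5). Conversely, a solution gives a failure through (5) and $g_v=\sigma_vd_v$. Hence the problem is in coNP.

**Hardness for $|X|=1$.** Take a 3-SAT formula in which no clause contains a variable twice. Create nodes $x$ and $a$, a node $v_j$ for each variable, and a node $z_i$ for each clause. Let $Z$ be the set of clause nodes. Add positive arrows $x\to a$, $x\to v_j$ and $x\to z_i$, and negative arrows $a\to v_j$. For each occurrence of variable $j$ in clause $i$, add an arrow $v_j\to z_i$. It is negative if the variable occurs unnegated and positive otherwise.

The total effects $\tau_j=\mathbf T[v_j,x]=\beta_{xv_j}+\beta_{xa}\beta_{av_j}$ can take arbitrary real values independently. Given these values,
$$\mathbf T[z_i,x]=\beta_{xz_i}+\sum_j\beta_{v_jz_i}\tau_j$$
can be made zero by choosing the coefficients into $z_i$ if and only if some term of the sum is negative. This happens exactly when the clause contains an unnegated variable with $\tau_j>0$ or a negated variable with $\tau_j<0$. So $\mathbf T[Z,x]=0$ is attainable if and only if the formula is satisfiable. Since $\boldsymbol\Sigma[Z,x]=\phi_{xx}\mathbf T[Z,x]$, the rank condition for $I=Z$ and $X=\{x\}$ always holds if and only if the formula is unsatisfiable.

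**Hardness for $|I|=|X|$.** Add two nodes $p,q$ with positive arrows $p\to x\leftarrow q$. Take $I=\{p\}\cup Z$ and $X=\{q\}\cup Z$. Since $\boldsymbol\Sigma[p,q]=0$, the Schur complement formula gives
$$\det\boldsymbol\Sigma[I,X]=-\beta_{px}\phi_{pp}\,\beta_{qx}\phi_{qq}\,\det\boldsymbol\Sigma[Z,Z]\;\cdot\;\mathbf T[Z,x]^\top\,\boldsymbol\Sigma[Z,Z]^{-1}\,\mathbf T[Z,x].$$
The matrix $\boldsymbol\Sigma[Z,Z]$ is positive definite, so this determinant vanishes if and only if $\mathbf T[Z,x]=0$. The new nodes do not change $\mathbf T[Z,x]$, and the previous argument applies. ∎
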